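# Valid Inequalities for Single-In-Or-Out Pooling: A Tight Trade-off between Size and Gap for One Pool

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Single-In-Or-Out Pooling Problem, every pool must use a single entering arc or a single leaving arc. Haugland modeled the problem as a mixed integer linear program, and strengthened the model by valid and lifted inequalities. We determine how far such strengthening can go in networks with one pool, $m$ sources, $n$ sinks and any number of qualities.

The integrality gap is never above $n$. On networks with $m/2$ qualities, reducing it to $(1-\varepsilon)n$ can require $2^{\Omega(\varepsilon m/n)}$ cost-independent inequalities in the variables of the model. This holds even if the lifted inequalities are supplied free of charge. More generally, let $M$ be the total number of sources, sinks and qualities. For $\ell$ above an absolute constant, the best gap that $M^\ell$ such inequalities can guarantee is $\Theta(\min\{n,\lceil m/\ell\rceil\})$. If no arc has positive cost, it is $\min\{n,\sqrt{\lceil m/\ell\rceil}\}$ up to a factor $O(\sqrt{\log m})$. In contrast, one extra variable per path gives a compact and exact linear program for one pool.

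## KEYWORDS

Pooling problem, mixed integer programming, valid inequalities, integrality gap

## 1 INTRODUCTION

When streams of different composition meet in a tank, every customer served by the tank receives the same blend. Choosing the most profitable flow subject to bounds on the delivered compositions is known as the *pooling problem* [10]. Its usual models are bilinear, and it is strongly NP-hard already with one pool [1]. Dey and Gupte [6] proved that its piecewise linear relaxations overestimate the profit by a factor of at most the number of sinks, and that this factor is tight. Stronger relaxations have been derived from convex hulls of sets associated with a single pool [7].

Haugland [9] introduced four variants in which the number of active arcs at each pool is restricted. The least restrictive is the Single-In-Or-Out Pooling Problem, where a pool may blend or distribute, but may not do both. It has a mixed integer linear model with one flow variable per path and one binary variable per arc. Section 5 of [9] tightens the continuous relaxation by adding and lifting inequalities in these variables. No bound on the resulting gap is given there, and it is natural to ask how much a better list of inequalities could achieve.

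With one pool, the feasible set is a small union of polytopes. Balas [2] described the convex hull of such a union by means of auxiliary variables. Without them, an exact description can be exponentially large [14]. Conforti, Di Summa and Faenza [4] constructed pairs of polytopes for which every polynomial-size description needs linearly many auxiliary variables, and they also treat approximations of the hull. Lower bounds for approximate descriptions in the original variables are known for knapsack polytopes [8]. For nodes that neither split nor merge flow, Davarnia et al. [5] give the hull in a lifted space, and exponentially many facets in the original space. None of these results determines what can be achieved in the pooling model, where the polytopes have a special form and costs are attached to arcs.

We settle the question for one pool, up to constant factors. After the definitions (Section 2), we show that the lifted model of [9] has the worst possible gap, whereas splitting each path variable in two makes the model exact (Section 3). We then prove lower bounds for arbitrary lists of cost-independent valid inequalities (Section 4), and construct lists that match them (Section 5). For nonnegative profits, a factor $O(\sqrt{\log m})$ remains between the bounds. The lower bounds limit any guarantee for general networks. The upper bounds are claimed for one pool only.

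## 2 NOTATION AND PROBLEM DEFINITION

A *network* has a set $S$ of $m$ sources, one pool $p$, a set $T$ of $n$ sinks, and a set $K$ of qualities. Put $M=m+n+|K|$. Each node $i$ has a capacity $b_i>0$, and we may assume $b_i\le b_p$. Quality $k$ has concentration $q_s^k$ at source $s$ and upper bound $q_t^k$ at sink $t$.

The arc costs $c$ are not part of the network. We work with the *profits* $\pi_s=-c_{sp}$, $\pi_t=-c_{pt}$ and $\pi_{st}=\pi_s+\pi_t$. A set used as an argument denotes summation, as in $x(J,t)=\sum_{s\in J}x_{st}$. We write $a^+=\max\{a,0\}$ and $[L]=\{1,\dots,L\}$.

With the pool index omitted, the model of [9] maximizes $\sum_{s,t}\pi_{st}x_{st}$ over $x\ge0$ and binary $y$, subject to

$$x(s,T)\le b_s,\quad x(S,t)\le b_t,\quad x(S,T)\le b_p\qquad s\in S,\ t\in T \tag{1}$$

$$\sum_{s\in S}(q_s^k-q_t^k)\,x_{st}\le0\qquad t\in T,\ k\in K \tag{2}$$

$$y(S)+y(T)=1 \tag{3}$$

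$$x_{st}\le\min\{b_s,b_t\}\,(y_s+y_t)\qquad s\in S,\ t\in T. \tag{4}$$

Let $X$ be the feasible set and $z^*\ge0$ the optimal profit. The *relaxation* replaces integrality by $y\ge0$.

Call a pair $(s,t)$ *clean* if $q_s^k\le q_t^k$ for all $k\in K$, and define

$$U_s=\{u\in\mathbb R_+^T:\ u_t\le b_t\ \forall t,\ \ u(T)\le b_s,\ \ u_t=0\text{ unless }(s,t)\text{ is clean}\},$$

$$V_t=\Big\{v\in\mathbb R_+^S:\ v_s\le b_s\ \forall s,\ \ v(S)\le b_t,\ \ \sum_s(q_s^k-q_t^k)v_s\le0\ \forall k\Big\}.$$

Regard $x$ as a matrix. The points of $X$ are of two kinds. In a *row solution*, $y_s=1$ for some source $s$, row $s$ lies in $U_s$, and the other rows vanish. In a *column solution*, $y_t=1$ for some sink $t$, column $t$ lies in $V_t$, and the other columns vanish. Hence, for $\theta\ge0$, a row in $\theta U_s$ or a column in $\theta V_t$ has profit at most $\theta z^*$.

*Definition 2.1.* A *strengthening* of size $N\ge1$ with $d$ auxiliary variables is a system of $N$ linear inequalities in $(x,y)$ and $d$ further real variables, such that every point of $X$ extends to a solution. It may depend arbitrarily on the network, but not on the profits. Its *gap* is the least $\rho\ge1$ such that, for all profits, the relaxation with this system added has optimal value at most $\rho z^*$. Unless stated otherwise, $d=0$.

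Some independence of the profits is necessary, since the single inequality $\sum\pi_{st}x_{st}\le z^*$ would close the gap. The lifting in [9] does use the profits, through the fact that no sink makes a loss in an optimal solution. The following definition lets our lower bounds cover it.

*Definition 2.2.* Given the profits, a point is *profitable* if $\sum_s\pi_{st}x_{st}\ge0$ for every $t\in T$. A *flow bound* is an upper bound on one of $x_{st}$, $x(s,T)$ or $x(S,t)$ by an affine function of $y$, valid for all profitable points of $X$. The *lifted relaxation* consists of the profitable points of the relaxation that satisfy all flow bounds.

Constraints (4) are flow bounds. So are all valid and lifted inequalities proposed for this problem in [9, Section 5], including the lifting of source arcs that is set aside there as too expensive.

The first observation uses the single-sink argument of [6].

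**OBSERVATION 1.** *Every point of the relaxation has profit at most $nz^*$.*

PROOF. By (1)–(2), column $t$ lies in $V_t$ for every $t$. □

The second is a standard count of the inequalities produced by projection (compare [4]).

**OBSERVATION 2.** *The projection onto $(x,y)$ of a strengthening of size $N$ with $d$ auxiliary variables is described by at most $N^{d+1}$ inequalities, all valid for $X$.*

PROOF. Let $G$ be the $N\times d$ coefficient matrix of the auxiliary variables. By Farkas' lemma, one inequality per extreme ray of $\{\mu\ge0:\mu^{\mathsf T}G=0\}$ suffices. Such a ray is determined by its support, which has at most $d+1$ elements. □

## 3 THE LIFTED MODEL AND A DISAGGREGATED MODEL

Lifting does not improve on Observation 1, even in very small networks.

**PROPOSITION 3.1.** *For all $n\ge2$ and $0<\delta<1$, there is an instance with three sources, one quality and $n$ sinks, where $0<z^*\le1$ and the lifted relaxation contains a point of profit $n/(1+2n\delta)$.*

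PROOF. The sources $e,f,f'$ have concentrations $(1-\delta)/2,\ 1,\ 0$ and profits $0,\ 1/\delta,\ -1/\delta$. Every sink has quality bound $1/2$, capacity 1 and profit 0. The other capacities are $n$. Constraint (2) reads $x_{ft}-x_{f't}\le\delta x_{et}$. Thus column solutions have profit at most 1, and row solutions have profit at most 0. Blending $e$ and $f$ shows that $z^*>0$.

Let $\gamma=1/(1+2n\delta)$. For all $t$, put $x_{et}=y_e=\gamma$, $x_{ft}=\gamma\delta$ and $y_t=2\gamma\delta$, and let the other variables vanish. This point satisfies (1)–(3), and earns $\gamma$ at each sink.

Now give weight $\gamma$ to the row solution sending one unit from $e$ to every sink. For each $t$, give weight $2\gamma\delta$ to the column solution with $x_{ft}=x_{f't}=1/2$. These solutions are profitable. Their combination has the same $y$ as our point, and at least as much flow on every path. Our point therefore satisfies all flow bounds. □

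The weakness comes from using one variable $x_{st}$ for both modes of the pool. Separating the modes, in the manner of [2], removes it.

**PROPOSITION 3.2.** *A point $(x,y)$ belongs to $\operatorname{conv}X$ if and only if $y\ge0$ satisfies (3) and $x=u+v$, where each row $s$ of $u$ lies in $y_sU_s$ and each column $t$ of $v$ lies in $y_tV_t$. Hence gap 1 is attained with $mn$ auxiliary variables and $O(mn+n|K|)$ inequalities.*

PROOF. The conditions are linear and hold on $X$. Conversely, they express $(x,y)$ as a convex combination of row and column solutions with weights $y_s$ and $y_t$. Finally, $u$ can be eliminated. □

Setting $v=0$ and $y(T)=0$, or $u=0$ and $y(S)=0$, gives exact one-pool models of the Single-In and Single-Out problems of [9] without auxiliary variables. The obstruction in the next section is thus caused by the choice between the two modes.

## 4 LIMITS OF VALID INEQUALITIES

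We construct many fractional points of high profit, and show that one valid inequality can cut off only a few of them. The principle is that of hiding sets [12] and conflicting sets [13]: points having a convex combination in $\operatorname{conv}X$ cannot all violate the same valid inequality.

### 4.1 Dilution Networks

Let $g,L,n\ge2$ be integers, and let $F$ be a finite set. Suppose we are given *recipes* $r_1,\dots,r_L\in\mathbb R_+^F$ and linear functions $f_1,\dots,f_L$ on $\mathbb R^F$ such that

$$r_h(F)\le1/g,\qquad f_h(r_h)=1,\qquad f_h(r_{h'})\le1\qquad h,h'\in[L]. \tag{5}$$

The associated network has $g$ groups of sources. Group $i$ consists of a *diluent* $e_i$ and $|F|$ *concentrates*. The $n$ sinks have capacity 1, and all other nodes have capacity $n$. For a column $v$, let $v[i]\in\mathbb R^F$ be its flow from the concentrates of group $i$. At every sink, impose the $gL$ quality constraints

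$$f_h(v[i])\le v_{e_i}\qquad i\in[g],\ h\in[L]. \tag{6}$$

These have the form (2), because any inequality $\sum_sa_sv_s\le0$ is obtained from $q_t=1/2$ and $q_s=1/2+a_s/(2\|a\|_\infty)$. All sinks have the same polytope $V_t=V$, and every diluent is clean for every sink.

For each $j\in[L]^g$, choose source profits so that a column $v$ earns $\sum_if_{j_i}(v[i])$. Let the sink profits be zero, and call this profit vector $\pi^j$.

By (6), no column of a feasible solution earns more than its diluent flow. Column solutions therefore earn at most 1. A row solution carries either no diluent or no concentrate, and so earns at most 0. Let $v^{ih}$ be the column consisting of one unit of $e_i$ and the recipe $r_h$ in group $i$. Then $v^{ih}/2\in V$ by (5), and it earns $1/2$ when $h=j_i$. Consequently,

$$0<z^*\le1\quad\text{for every }\pi^j. \tag{7}$$

For a real number $\ell\ge2$, put $\kappa=1/(g+n\ell)$. Let $\xi^j$ be the point with

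$$\text{every column equal to }\ \kappa\sum_{i=1}^gv^{ij_i},\qquad y_{e_i}=\kappa\ \ (i\in[g]),\qquad y_t=\ell\kappa\ \ (t\in T),$$

and $y_s=0$ at the concentrates. Its profit under $\pi^j$ is

$$ng\kappa=\Big(\frac1n+\frac\ell g\Big)^{-1}. \tag{8}$$

**PROPOSITION 4.1.** *(a) The point $\xi^j$ belongs to the lifted relaxation for $\pi^j$.*

*(b) Let $j$ be drawn from any distribution on $[L]^g$, and put $\nu_i=\max_h\big(\mathbb E f_h(r_{j_i})\big)^+$. If $\sum_i\nu_i\le\ell-1$, then $\mathbb E\,\xi^j\in\operatorname{conv}X$.*

PROOF. (a) Each column has total flow at most $\kappa(g+1)\le1$, which gives (1). Constraints (2) follow from (5), and (3) from the choice of $\kappa$. Every sink earns a positive profit.

It remains to check the flow bounds. Take any $v\in V$ of nonnegative profit. For each $i$, give weight $\kappa$ to the row solution sending one unit of $e_i$ to every sink. For each $t$, give weight $\ell\kappa$ to the column solution $v$ at $t$. This convex combination of profitable points has the same $y$ as $\xi^j$.

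With $v=v^{ij_i}/\ell$, the combination has at least as much flow as $\xi^j$ on every path from group $i$. This proves all flow bounds on paths and source arcs. With $v$ equal to one unit of $e_1$, it sends $\kappa(g+\ell)\ge\kappa(g+1)$ to every sink. This proves the flow bounds on sink arcs.

(b) By (5), $0\le\nu_i\le1$. Define $v$ by $v_{e_i}=\nu_i/\ell$ and $v[i]=\mathbb E\,r_{j_i}/\ell$. It satisfies (6), and its total flow is at most $(\sum_i\nu_i+1)/\ell\le1$. Thus $v\in V$.

Give weight $\ell\kappa$ to the column solution $v$ at each sink. For each $i$, give weight $\kappa$ to the row solution sending $1-\nu_i$ from $e_i$ to every sink. This convex combination equals $\mathbb E\,\xi^j$. □

### 4.2 Arbitrary Profits

We now choose recipes that need diluent when used alone, but need none when averaged with a different recipe.

**PROPOSITION 4.2.** *For all integers $g,L,n\ge2$, there is a network with $4g$ sources, $gL$ qualities and $n$ sinks with the following property. For every integer $2\le\ell\le g$, each strengthening of size $N$ with $d$ auxiliary variables and $N^{d+1}<L^\ell$ has gap at least*

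$$\Big(\frac1n+\frac\ell g\Big)^{-1}.$$

*This ratio is reached for all but a fraction $N^{d+1}/L^\ell$ of the profit vectors $\pi^j$, even when the strengthening is added to the lifted relaxation.*

PROOF. Let $F=\{0,1,2\}$ and $\delta=1/(3gL^2)$, and put

$$r_h=\delta\,(1,h,h^2),\qquad f_h(z)=\delta^{-1}\big(z_0-(g+1)(h^2z_0-2hz_1+z_2)\big).$$

Then $f_h(r_{h'})=1-(g+1)(h-h')^2$, and (5) holds.

Fix an inequality valid for $X$, and let $\mathcal J$ be the set of those $j$ for which $\xi^j$ violates it. We claim that $|\mathcal J|\le L^{g-\ell}$.

Otherwise, at most $\ell-1$ coordinates are constant on $\mathcal J$. Form a list consisting of one $j^0\in\mathcal J$ and, for each nonconstant coordinate, one member of $\mathcal J$ that differs from $j^0$ in that coordinate. The list has at most $g+1$ entries. Draw $j$ uniformly from it.

If coordinate $i$ is nonconstant, then for every $h$ we have $j_i\ne h$ with probability at least $1/(g+1)$. Hence $\mathbb Ef_h(r_{j_i})\le0$ for every $h$, and $\nu_i=0$. It follows that $\sum_i\nu_i\le\ell-1$, and Proposition 4.1(b) gives $\mathbb E\,\xi^j\in\operatorname{conv}X$. But this average violates the inequality, a contradiction.

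By the claim and Observation 2, the strengthening cuts off at most $N^{d+1}L^{g-\ell}$ of the $L^g$ points $\xi^j$. For each remaining point, apply Proposition 4.1(a), (7) and (8). □

Two choices of $L$ are of particular interest. Let $m=4g$ and $0<\varepsilon<1$, and suppose that $\ell=\lfloor\varepsilon g/n\rfloor\ge2$. The ratio in Proposition 4.2 is then at least $n/(1+\varepsilon)>(1-\varepsilon)n$.

- With $L=2$, there are $m/2$ qualities. A gap of at most $(1-\varepsilon)n$ in the original variables requires at least $2^{\lfloor\varepsilon m/(4n)\rfloor}$ inequalities.
- With $L=g$, such a gap requires $(d+1)\log N\ge\ell\log g$. For fixed $n$ and $\varepsilon$, and $N$ polynomial in $M$, this forces $d=\Omega(m)$. In this setting, any fixed improvement on Observation 1 needs a constant fraction of the auxiliary variables that make the model exact.

### 4.3 Nonnegative Profits

The preceding construction relies on costs canceling revenues. A polynomial gap persists when the objective is simply the total flow leaving a given set of sources.

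**PROPOSITION 4.3.** *For all integers $g,L,n\ge2$, there is a network with $g(L+1)$ sources, $gL$ qualities and $n$ sinks, on which every strengthening of size $N$ has gap at least*

$$\Big(\frac1n+\frac2L+\frac{2+\log_2N}{g}\Big)^{-1}.$$

*The ratio is reached with source profits in $\{0,1\}$ and sink profits 0, even when the strengthening is added to the lifted relaxation.*

PROOF. Let $F=[L]$, let $r_h$ be the $h$-th unit vector divided by $g$, and let $f_h(z)=gz_h$. Then (5) holds, and $\pi^j/g$ has entries in $\{0,1\}$. Put $\ell=2+\log_2N+2g/L$.

Suppose that every $\xi^j$ is cut off. Then one inequality cuts off $\xi^j$ for all $j$ in a set $\mathcal J$ of size at least $L^g/N$. Draw $j$ uniformly from $\mathcal J$, and let $h_i$ be a most likely value of $j_i$. With $A(j)=|\{i:j_i=h_i\}|$, we have $\sum_i\nu_i=\mathbb EA(j)$. Jensen's inequality gives

$$2^{\mathbb EA(j)}\le\mathbb E\,2^{A(j)}\le\frac N{L^g}\sum_{j\in[L]^g}2^{A(j)}=N\Big(1+\frac1L\Big)^g.$$

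Thus $\sum_i\nu_i\le\log_2N+2g/L\le\ell-1$. By Proposition 4.1(b), a point of $\operatorname{conv}X$ violates the inequality, which is impossible. Some $\xi^j$ therefore survives, and the result follows from Proposition 4.1(a), (7) and (8). □

## 5 STRENGTHENING THE MODEL

Consider an arbitrary one-pool network and an integer $1\le\ell\le m$, and put $R=\lceil m/\ell\rceil$. Each of Propositions 5.1–5.3 provides $M^{O(\ell)}$ valid inequalities that do not depend on the profits. In their statements, $(x,y)$ is any point of the relaxation that satisfies those inequalities.

### 5.1 Flow That Must Be Blended

Flow on a pair that is not clean can occur only in a column solution. The first family charges this flow to $y_t$, together with enough clean flow to dilute it.

**PROPOSITION 5.1.** *There are $M^{O(\ell)}$ valid inequalities ensuring the following. For each $t\in T$, there is a $v\in(R+1)y_tV_t$ such that $v_s\le x_{st}$ for all $s$, with equality whenever $(s,t)$ is not clean.*

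PROOF. Fix $t$ and write $x_s=x_{st}$. Let $C$ be the set of sources that are clean for $t$, and let $I=S\setminus C$. If $I=\emptyset$, take $v=0$. Otherwise, include the valid inequalities

$$x_s\le b_sy_t\quad(s\in I),\qquad x(I)\le b_ty_t. \tag{9}$$

For a nonempty $K'\subseteq K$ with $|K'|\le\ell$, and multipliers $w\in\mathbb R_+^{K'}$ and $\lambda\ge0$, define

$$a_s=\sum_{k\in K'}w_k(q_s^k-q_t^k),\qquad\mu_s=(-a_s-\lambda)^+.$$

For every $J\subseteq C$, the inequality

$$\sum_{s\in I}a_sx_s\le\lambda b_ty_t+\sum_{s\in J}\mu_sb_sy_t+\sum_{s\in C\setminus J}\mu_sx_s \tag{10}$$

is valid. Indeed, at a point of $X$ with $y_t=0$, its left side vanishes. If $y_t=1$, then (2) bounds the left side by $\sum_{s\in C}(-a_s)x_s\le\sum_{s\in C}(\lambda+\mu_s)x_s$, and (10) follows from (1).

*Selecting the inequalities.* The hyperplanes $a_s+\lambda=0$, $s\in C$, divide the orthant of multipliers into pointed cones. On each cone, all $\mu_s$ with $s\in C$ are linear. Each extreme ray of these cones is determined by $|K'|$ hyperplanes, chosen among the dividing ones and the coordinate hyperplanes. There are thus at most $(m+\ell+1)^\ell$ rays.

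For a generator of each ray, order $C$ by nondecreasing $\mu_sb_s$. Include (10) for every $J$ consisting of an initial segment and at most $\ell$ further sources. Over all $t$ and $K'$, this gives $M^{O(\ell)}$ inequalities.

*What they imply.* Put $\bar x_s=\min\{x_s,(R+1)b_sy_t\}$ for $s\in C$. We claim that, for all multipliers,

$$\sum_{s\in I}a_sx_s\le\lambda b_ty_t+\sum_{s\in C}\mu_s\bar x_s. \tag{11}$$

By linearity on each cone, it suffices to consider the generators. Let $W=\{s\in C:x_s>\bar x_s\}$. If $|W|\le\ell$, use (10) with $J=W$.

Otherwise, let $W'$ consist of the last $\ell$ members of $W$. Let $J$ consist of $W'$ and all sources preceding its first member, so that $J\supseteq W$. There are at most $R\ell$ preceding sources, and none has a larger value of $\mu_sb_s$ than any member of $W'$. Hence

$$\sum_{s\in J}\mu_sb_sy_t\le(R+1)\sum_{s\in W'}\mu_sb_sy_t=\sum_{s\in W'}\mu_s\bar x_s.$$

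Since $x_s=\bar x_s$ on $C\setminus J$, inequality (10) again gives (11).

*Constructing $v$.* Consider the box $B$ of vectors $v$ with $v_s=x_s$ on $I$ and $0\le v_s\le\bar x_s$ on $C$. Inequality (11) says that

$$\min_{v\in B}\Big\{\sum_{s\in S}a_sv_s+\lambda\big(v(C)-b_ty_t\big)\Big\}\le0$$

for all multipliers. By Farkas' lemma, some $v\in B$ with $v(C)\le b_ty_t$ satisfies the quality constraints in $K'$.

Any set of at most $m$ qualities splits into at most $R$ such sets $K'$. Take the coordinatewise maximum of the corresponding vectors. Adding clean flow preserves quality constraints, so this gives a $v\in B$ with $v(C)\le Rb_ty_t$ that satisfies all the chosen constraints.

The box has dimension at most $|C|\le m-1$. By Helly's theorem, some $v\in B$ with $v(C)\le Rb_ty_t$ therefore satisfies every quality constraint. Together with (9), this gives $v\in(R+1)y_tV_t$. □

### 5.2 Flow on Clean Pairs

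Let $E_1$ be the set of clean pairs with $b_t\le b_s$, and $E_2$ the set of clean pairs with $b_t>b_s$.

**PROPOSITION 5.2.** *There are $M^{O(\ell)}$ valid inequalities ensuring that, for all profits,*

$$\sum_{(s,t)\in E_1}\pi_{st}^+x_{st}\le\big(2\sqrt{m/\ell}+2\big)z^*.$$

PROOF. Include

$$x(J,t)\le b_t\big(y_t+y(J)\big)\qquad t\in T,\ J\subseteq S,\ |J|\le\ell, \tag{12}$$

$$\sum_{(s,t)\in E_1}x_{st}/b_s\le1. \tag{13}$$

At a point of $X$, the left side of (12) vanishes unless $y_t+y(J)=1$, so (12) is valid. Inequality (13) follows from the source capacity in a row solution. In a column solution, it follows from the sink capacity and $b_t\le b_s$.

Let $x'$ agree with $x$ on the pairs of $E_1$ with positive profit, and vanish elsewhere. Put $\eta=\sqrt{\ell/m}$. Each column of $x'$ lies in $V_t$, so the sinks with $y_t\ge\eta$ earn at most $z^*/\eta$ in total.

For any other sink, consider the excesses $(x'_{st}-b_ty_s)^+$, $s\in S$. By (12), the $\ell$ largest sum to at most $b_ty_t$. Since $b_t\le b_s$ on $E_1$, they form a column in $y_tV_t$. Every other excess is at most $b_t\eta/\ell$.

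Subtract these columns, which earn at most $y(T)z^*$ in total. The remaining entries are at most $b_t(y_s+\eta/\ell)$. The remainder of row $s$ thus lies in $\theta_sU_s$, where

$$\theta_s=y_s+\eta/\ell+x'(s,T)/b_s.$$

By (13), $\sum_s\theta_s\le y(S)+m\eta/\ell+1$. Adding the three contributions and using (3) completes the proof. □

The next family exploits that profits are attached to arcs rather than paths.

**PROPOSITION 5.3.** *There are $M^{O(\ell)}$ valid inequalities ensuring that, for all profits,*

$$\sum_{(s,t)\in E_2}\pi_{st}^+x_{st}\le2Rz^*.$$

PROOF. Partition $S$ into $R$ blocks of at most $\ell$ sources, and fix a block $J$. Put $J_t=\{s\in J:(s,t)\in E_2\}$, and ignore the sinks with $J_t=\emptyset$. For any source profits $(\pi_s)_{s\in J}$, define

$$\phi_t(\tau)=\max\Big\{\sum_{s\in J_t}(\pi_s+\tau)v_s:\ 0\le v_s\le b_s,\ v(J_t)\le b_t\Big\}.$$

This function is continuous, nondecreasing and unbounded, and it vanishes for sufficiently negative $\tau$. Let $\tau_t$ be the largest $\tau$ with $\phi_t(\tau)\le1$, and put $\omega_{st}=b_s(\pi_s+\tau_t)^+$. As $b_s<b_t$, we have $\omega_{st}\le1$. The inequality

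$$\sum_t\sum_{s\in J_t}\frac{\lfloor\ell\omega_{st}\rfloor}{\ell}\cdot\frac{x_{st}}{b_s}\le1 \tag{14}$$

holds in row solutions because $\omega_{st}\le1$, and in column solutions because $\phi_t(\tau_t)\le1$. Include every inequality (14) that arises as $(\pi_s)_{s\in J}$ ranges over $\mathbb R^J$.

To count them, fix the order of the profits in $J$, for which there are at most $\ell!$ choices. By the greedy rule, $\phi_t(\tau)$ is then a maximum over at most $\ell+1$ fixed vectors $v$. For $i\in[\ell]$, the condition $\omega_{st}\ge i/\ell$ is equivalent to

$$\phi_t\big(i/(\ell b_s)-\pi_s\big)\le1,$$

which is a system of at most $\ell+1$ linear inequalities in the profits. Hence (14) is determined by the signs of at most $H=n\ell^2(\ell+1)$ affine functions of at most $\ell$ variables. These have at most $(2H+1)^\ell$ sign patterns, so there are $M^{O(\ell)}$ inequalities.

Now fix the profits. If $z^*=0$, no clean pair has positive profit. Otherwise, scale so that $z^*=1$. Then $\phi_t(\pi_t)\le1$, so $\pi_t\le\tau_t$ and $\pi_{st}^+\le\omega_{st}/b_s$. By (14) and (1), block $J$ contributes at most

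$$1+\frac1\ell\sum_{s\in J}\frac{x(s,T)}{b_s}\le2.$$

Summing over the blocks proves the claim. □

### 5.3 The Resulting Gaps

For nonnegative profits, we also use the following consequence of John's theorem [11]. Every compact set $Z$ in a real vector space of dimension $D$ has a subset $Z'$ of at most $D(D+1)/2$ points, such that $\max_Z|f|\le\sqrt D\max_{Z'}|f|$ for all linear functions $f$. The idea of applying it to tensor powers is taken from Barvinok [3].

**PROPOSITION 5.4.** *For every one-pool network and every integer $1\le\ell\le m$, there is a strengthening of size $M^{O(\ell)}$ with gap at most $5\lceil m/\ell\rceil+3$. For nonnegative arc profits, its gap is at most $5\sqrt{m/\ell}+3$.*

PROOF. Include the inequalities of Propositions 5.1–5.3. By Observation 1 and scaling, we may assume $z^*=1$. The columns supplied by Proposition 5.1 earn at most $R+1$ in total. After subtracting them from $x$, the remainder lies between 0 and $x$ and is supported on $E_1\cup E_2$. The profit of $x$ is therefore at most

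$$(R+1)+\big(2\sqrt{m/\ell}+2\big)+2R\le5R+3.$$

For nonnegative profits, we add two more families and bound the sink and source profits separately.

Let $\sigma_t=\max\{v(S):v\in V_t\}$. Sinks with $\sigma_t=0$ receive no flow in the relaxation and are ignored. Include

$$\sum_{(s,t)\notin E_1}x_{st}/\sigma_t\le1.$$

This holds in column solutions by the definition of $\sigma_t$. It holds in row solutions because they use only clean pairs, and $\sigma_t\ge b_s$ on $E_2$. Since $\pi_t\sigma_t\le1$ and $\pi_t\le\pi_{st}$, this inequality and Proposition 5.2 yield

$$\sum_t\pi_t\,x(S,t)\le2\sqrt{m/\ell}+3.$$

Next, write $\zeta_s=x(s,T)$. Include $\zeta_s\le0$ for the sources that carry no flow anywhere in $X$, and ignore these sources. Let $\Pi$ be the set of nonnegative vectors $\pi'$ on the remaining sources for which $\pi'\cdot\zeta\le1$ is valid for $X$. This set is compact and contains $(\pi_s)_s$.

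The tensors $(\pi')^{\otimes\ell}$, $\pi'\in\Pi$, lie in a space of dimension $D=\binom{m+\ell-1}{\ell}\le(2em/\ell)^\ell$. Select a subset by John's theorem, and include $\pi'\cdot\zeta\le1$ for each of the $M^{O(\ell)}$ selected vectors. The linear function $\langle\,\cdot\,,\zeta^{\otimes\ell}\rangle$ takes the value $(\pi'\cdot\zeta)^\ell\in[0,1]$ on each selected tensor. Hence

$$\sum_s\pi_s\zeta_s\le D^{1/(2\ell)}\le\sqrt{2em/\ell}\le3\sqrt{m/\ell}.$$

Adding the two bounds proves the second statement. □

Let $\Gamma(m,n,\ell)$ be the supremum, over one-pool networks with at most $m$ sources, at most $n$ sinks and any number of qualities, of the best gap attainable with at most $M^\ell$ inequalities and no auxiliary variables. Define $\Gamma^+$ in the same way, with all arc profits required to be nonnegative.

**THEOREM 5.5.** *There is an absolute constant $\ell_0$ such that, for all integers $m,n\ge2$ and $\ell\ge\ell_0$,*

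$$\Gamma(m,n,\ell)=\Theta\big(\min\{n,\lceil m/\ell\rceil\}\big)$$

*and*

$$\Omega\Big(\min\Big\{n,\sqrt{\frac{m}{\ell\log m}}\Big\}\Big)\le\Gamma^+(m,n,\ell)\le O\Big(\min\big\{n,\sqrt{\lceil m/\ell\rceil}\big\}\Big).$$

*All implied constants are absolute. The lower bounds also hold when the inequalities are added to the lifted relaxation.*

PROOF. Choose $\ell_0$ so that Proposition 5.4 with parameter $\ell'$ uses at most $M^{\ell_0\ell'}$ inequalities. The upper bounds follow from Observation 1 and the choice $\ell'=\min\{|S|,\lfloor\ell/\ell_0\rfloor\}$.

For the lower bound on $\Gamma$, put $g=\lfloor m/4\rfloor$. If $2\ell>g$, the trivial bound $\Gamma\ge1$ suffices. Otherwise, take $L=g+n+4$ in Proposition 4.2. Then $M=4g+n+gL<L^2$, so $M^\ell<L^{2\ell}$. The gap is therefore at least $(1/n+2\ell/g)^{-1}$.

For $\Gamma^+$, put $\Lambda=2+\ell\log_2(3m)$ and $L=\lfloor\sqrt{m/\Lambda}\rfloor$. If $L<2$, the trivial bound again suffices. Otherwise, let $g=\lfloor m/(L+1)\rfloor$. Then $g\ge m/(3L)\ge L\Lambda/3$, and in particular $g\ge2$. Apply Proposition 4.3 with $n'=\min\{n,m\}$ sinks. Here $M\le3m$, so the gap is at least

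$$\Big(\frac1{n'}+\frac2L+\frac\Lambda g\Big)^{-1}\ge\Big(\frac1{n'}+\frac5L\Big)^{-1}\ge\frac{\min\{n,L\}}6.\qquad\square$$

## 6 CONCLUSIONS

With one pool, the Single-In-Or-Out Pooling Problem is solved by $m+n$ linear programs. Nevertheless, polynomially many cost-independent inequalities in the path and arc variables can guarantee a gap only of order $\min\{m,n\}$. This guarantee is attainable, and it improves on the lifted model of [9] when sinks greatly outnumber sources. When the number of sinks is fixed and the numbers of sources and qualities grow, no polynomial list improves on the factor $n$ by any fixed amount.

Two approaches escape the lower bounds. One is to separate the modes of the pool, as in Proposition 3.2. The other is to generate general cutting planes while solving a given instance. We have not tested either computationally.

The lower bounds of Section 4 use a growing number of qualities, and the trade-off for a fixed number remains open. So does the factor $O(\sqrt{\log m})$ between the bounds for nonnegative profits.
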